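# A short proof of the trainability criterion for the shadow overlap

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and contribution

A parametrized circuit can be trained to prepare a target state $|\psi\rangle$ only if the loss varies appreciably with the parameters. The fidelity fails this test, since its variance is exponentially small in the number $n$ of qubits: it has a *barren plateau* [1]. Huang, Preskill and Soleimanifar [2] proposed the *shadow overlap* as a replacement. Salah, Cerf and Landman (SCL) [3, Theorem 1] then gave a criterion for this loss in terms of the Walsh–Hadamard (WHT) degree $d_\star$ of the target. The variance is at least $v(1+d_\star)/4n$, where $v(w)$ is the variance of a Pauli string of weight $w$. At fixed depth, $d_\star=\mathcal O(\log n)$ therefore makes the loss trainable.

The route indicated in [3] has two costly steps.

(i) *Bounding $v$.* Existing proofs integrate each block with Haar moment formulas and follow the resulting strings, walks or paths through the circuit [1, 4, 5, 6]. The shortest method we know, used for instance in [7], invokes the theorem that the Clifford group is a 2-design and then fixes suitable Clifford gates.

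(ii) *Summing the terms.* SCL use an approximate variance formula, with one Parseval sum per qubit. Different qubits can contribute the same Pauli string, so a rigorous lower bound must also control cancellations between them.

**Main results.** We replace each step with a few lines of linear algebra, and use no cited result in any proof.

i) Norms on a finite-dimensional space are equivalent, so **fixing a block at any value costs only a constant factor**. This bounds $v$ with no moment formula, no Clifford group and no propagation of operators.

ii) Any two projectors in the shadow overlap **share a quarter of the Hilbert space**. This gives the exact factor $1/4n$, with no approximate formula and no tracking of cancellations.

iii) The theorem in [3] ends by asserting a barren plateau whenever $d_\star=\Theta(n)$. **Read literally, this clause is false**, and we give counterexamples. We prove its two valid forms: it holds when the WHT *mass* lies at linear degrees, and it holds for the worst target of each linear degree. The rest of the theorem is proved as stated.

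## 2 The loss and the circuit

For a qubit $k$ and a value $z\in\{0,1\}^{n-1}$ of the other qubits, let $|\Psi_{k,z}\rangle$ be the one-qubit vector $(\langle z|\otimes\mathbb I_k)|\psi\rangle$, normalized. The setting of [3] requires a unit vector for every $z$. If both amplitudes vanish, we therefore use a default state $|e_k\rangle$, chosen arbitrarily for each $k$. The loss is $\mathcal L(\theta)=\langle L\rangle$, where

$$L=\frac1n\sum_{k=1}^n h_k,\qquad h_k=\sum_z|z\rangle\langle z|\otimes|\Psi_{k,z}\rangle\langle\Psi_{k,z}|,$$

and $\langle\cdot\rangle$ is the expectation value in $|\psi_\theta\rangle=U(\theta)|0\rangle^{\otimes n}$. Each $h_k$ is an orthogonal projector of rank $2^{n-1}$, and $h_k|\psi\rangle=|\psi\rangle$.

The circuit $U(\theta)$ consists of independent blocks, each a unitary 2-design on at most $m$ qubits, with $m$ fixed. Every qubit meets at least one and at most $D$ blocks. This includes the $D$-layer ansatz of [1] used in [3]. By the definition of a 2-design, first and second moments of expectation values are unchanged if the blocks are made Haar random, so we assume that they are.

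Write $|P|$ for the weight of a Pauli string $P$. The variance of $\langle P\rangle$ can depend on the position of $P$ as well as its weight, so we make the function $v$ of [3] precise as

$$v(w)=\min_{1\le|P|\le w}\operatorname{Var}_\theta[\langle P\rangle].$$

## 3 Pauli decomposition & total mass

Let $r_k^a(z)$, $a\in\{x,y,z\}$, be the Bloch components of $|\Psi_{k,z}\rangle$. Their WHT coefficients are defined by
$$r_k^a(z)=\sum_{S\subseteq[n]\setminus\{k\}}\hat r_k^a(S)\,(-1)^{\sum_{i\in S}z_i}.$$
Following [3], $d_\star$ is the largest $|S|$ for which some $\hat r_k^a(S)$ is nonzero, and $w_k(d)=\sum_a\sum_{|S|=d}\hat r_k^a(S)^2$ is the WHT mass at degree $d$.

The sign in this expansion is the eigenvalue of $Z_S=\prod_{i\in S}\sigma_i^z$ on $|z\rangle$. This gives the decomposition of [3]:

$$A_k:=2h_k-\mathbb I=\sum_{z,a}r_k^a(z)\,|z\rangle\langle z|\otimes\sigma_k^a=\sum_{S,a}\hat r_k^a(S)\,Z_S\otimes\sigma_k^a. \tag{1}$$

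After collecting equal strings, we obtain

$$L-\tfrac12\mathbb I=\frac1{2n}\sum_kA_k=\sum_{1\le|P|\le1+d_\star}\ell_P\,P,\qquad \ell_P\in\mathbb R. \tag{2}$$

A string $Z_T$ may occur in $A_k$ for every $k\in T$. The next lemma shows that such coincidences never reduce the total mass.

**Lemma 1 (Total mass).** *For every target, $\sum_P\ell_P^2\ge 1/4n$.*

*Proof.* Let $k\ne l$. Each value $y\in\{0,1\}^{n-2}$ of the remaining qubits defines a four-dimensional subspace preserved by $h_k$ and $h_l$. It contains a unit vector fixed by both: the normalized component of $|\psi\rangle$, or $|y\rangle|e_k\rangle|e_l\rangle$ if that component is zero. The positive semidefinite operator $h_kh_lh_k$ thus fixes $2^{n-2}$ orthonormal vectors, so $\operatorname{tr}(h_kh_l)\ge2^{n-2}$. Hence
$$\operatorname{tr}(A_kA_l)=4\operatorname{tr}(h_kh_l)-2^n\ge0.$$
Since $A_k^2=\mathbb I$, squaring (2) and taking the trace gives
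$$\sum_P\ell_P^2=\frac1{4n^2}\sum_{k,l}2^{-n}\operatorname{tr}(A_kA_l)\ge\frac1{4n}.\qquad\square$$

## 4 The trainability criterion

A fixed one-qubit gate applied after the circuit can be absorbed into the last Haar block on that qubit. Therefore:

$$\text{the law of }|\psi_\theta\rangle\text{ is invariant under products of one-qubit unitaries.} \tag{3}$$

The following consequence is well known [4, 5, 8]. We include the standard sign-flip proof.

**Lemma 2 (Decorrelation).** *For real $b_P$, $\operatorname{Var}_\theta\big[\sum_{P\ne\mathbb I}b_P\langle P\rangle\big]=\sum_{P\ne\mathbb I}b_P^2\,\mathbb E[\langle P\rangle^2]$.*

*Proof.* If $P\ne Q$, some Pauli string anticommutes with exactly one of them. Applying it to $|\psi_\theta\rangle$ negates $\langle P\rangle\langle Q\rangle$, so $\mathbb E[\langle P\rangle\langle Q\rangle]=0$ by (3). The case $Q=\mathbb I$ gives $\mathbb E\langle P\rangle=0$. $\square$

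Bounds of the next kind are also known, with better constants in [5, 6]. The idea of fixing gates to protect a Pauli string comes from Clifford arguments such as [7]; our change is to justify it by equivalence of norms. The upper bound is a standard purity count (compare [9]).

**Lemma 3 (One string).** *There is a constant $c\ge1$, depending only on $m$, such that every $P\neq\mathbb I$ satisfies*
$$c^{-|P|D}\le\mathbb E[\langle P\rangle^2]\le(2/3)^{|P|}.$$

*Proof.* Let $T$ be the support of $P$.

*Lower bound.* As a function of one block $V$, with the others held fixed, $\langle P\rangle$ lies in the span of the functions $V_{ij}\overline{V_{i'j'}}$. This is a finite-dimensional space of continuous functions on the unitary group, and it depends only on the size of the block. The supremum norm and the Haar $L^2$ norm are equivalent on it, so for some $c=c(m)$ all its elements satisfy
$$\max_V|f(V)|^2\le c\;\mathbb E_V|f(V)|^2.$$
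Averaging over the other blocks, we see that fixing one block at any chosen value multiplies $\mathbb E[\langle P\rangle^2]$ by at most $c$.

At most $|P|D$ blocks meet $T$. Fix them one after another, as products of one-qubit gates that together take each qubit $i\in T$ from $|0\rangle$ to the $+1$ eigenvector of $P_i$. No other block acts on $T$, so now $\langle P\rangle=1$ identically. Hence $1\le c^{|P|D}\,\mathbb E[\langle P\rangle^2]$.

*Upper bound.* By (3), the $3^{|T|}$ strings with support exactly $T$ have the same second moment. The sum of $\langle Q\rangle^2$ over all strings supported within $T$ is $2^{|T|}\operatorname{tr}\rho_T^2\le2^{|T|}$, where $\rho_T$ is the reduced state on $T$. Hence $3^{|T|}\,\mathbb E[\langle P\rangle^2]\le2^{|T|}$. $\square$

**Theorem 1 (Barren plateau criterion).** *Let $|\psi\rangle$ be any target.*

*(a) The Pauli strings of $L$ have weight at most $1+d_\star$, and*
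$$\operatorname{Var}_\theta[\mathcal L(\theta)]\ge\frac{v(1+d_\star)}{4n},\qquad c^{-(1+d_\star)D}\le v(1+d_\star)\le(2/3)^{1+d_\star}.$$
*At fixed depth, $d_\star=\mathcal O(\log n)$ thus gives a **trainable** loss: $\operatorname{Var}_\theta[\mathcal L(\theta)]=\Omega(1/\mathrm{poly}(n))$.*

*(b) At every depth,*
$$\operatorname{Var}_\theta[\mathcal L(\theta)]\le\frac1{4n}\sum_{k}\sum_{d}w_k(d)\,(2/3)^{1+d}.$$
*Suppose that for some fixed $\delta>0$ the low-degree mass $\frac1n\sum_k\sum_{d<\delta n}w_k(d)$ is at most $2^{-\Omega(n)}$. Then there is a **barren plateau**: $\operatorname{Var}_\theta[\mathcal L(\theta)]=2^{-\Omega(n)}$.*

*Proof.* (a) The weight bound is (2). Lemmas 2 and 1 give
$$\operatorname{Var}_\theta[\mathcal L(\theta)]=\sum_P\ell_P^2\,\mathbb E[\langle P\rangle^2]\ \ge\ v(1+d_\star)\sum_P\ell_P^2\ \ge\ \frac{v(1+d_\star)}{4n}.$$
The bounds on $v$ follow from Lemma 3.

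(b) The variance of an average is at most the average of the variances, so $\operatorname{Var}_\theta[\mathcal L(\theta)]\le\frac1{4n}\sum_k\operatorname{Var}_\theta[\langle A_k\rangle]$. For fixed $k$ the strings in (1) are distinct, and Lemmas 2 and 3 give the stated inequality. Finally, $\sum_dw_k(d)=2^{-n}\operatorname{tr}A_k^2=1$, so the degrees $d\ge\delta n$ contribute at most $(2/3)^{\delta n}$. $\square$

## 5 Types of quantum states with high degree

It remains to explain why part (b) concerns the mass rather than the maximal degree.

**Proposition 1 (What $d_\star$ determines).** *Fix the depth.*

*(a) For every $0\le d\le n-1$, some target has $d_\star=d$ and variance at most $(2/3)^d/4n$. In particular, the worst target with a given $d_\star=\Theta(n)$ has a barren plateau.*

*(b) Some targets have $d_\star=n-1$ and variance $\Omega(1/n)$.*

*Proof.* Consider a graph state $\prod_{(i,j)\in E}CZ_{ij}|+\rangle^{\otimes n}$, and let $N(k)$ be the set of neighbours of $k$. Up to a sign, $|\Psi_{k,z}\rangle$ is $|+\rangle$ or $|-\rangle$ according to the parity of $z$ on $N(k)$. Thus $A_k=Z_{N(k)}\otimes\sigma_k^x$, and $d_\star$ is the maximum degree of the graph. These $n$ strings are distinct, so
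$$\operatorname{Var}_\theta[\mathcal L(\theta)]=\frac1{4n^2}\sum_k\mathbb E[\langle A_k\rangle^2].$$

(a) Place the vertices on a circle and join each to its $\lfloor d/2\rfloor$ nearest neighbours on either side. If $d$ is odd, add one more edge. The maximum degree is $d$, and every $A_k$ has weight at least $d$. Lemma 3 gives the bound.

(b) Take the star graph. Its centre has degree $n-1$, while each of its $n-1$ leaves gives a string of weight 2. The variance is at least $(n-1)\,c^{-2D}/4n^2$. $\square$

Three further examples mark the limits of the criterion.

- *One flipped sign.* Requiring a high degree at every qubit does not rescue the literal clause. For $|\psi\rangle\propto\sum_x|x\rangle-2|1\cdots1\rangle$, we have $r_k^x(z)=1-2\cdot\mathbf 1[z=1\cdots1]$, of degree $n-1$ for every $k$. Yet $\sigma_k^x$ has coefficient $(1-2^{2-n})/2n$ in $L$, so the variance is at least $(1-2^{2-n})^2c^{-D}/4n$.

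- *The parity state.* The state with amplitudes $2^{-n/2}(-1)^{x_1\oplus\cdots\oplus x_n}$ is listed in [3] as having a barren plateau. It equals $|-\rangle^{\otimes n}$, so it has $d_\star=0$ and is trainable. The complete graph state is a valid substitute, with variance at most $(2/3)^n/4n$.

- *The state $|+\rangle^{\otimes n}$.* Here $d_\star=0$ and $A_k=\sigma_k^x$. If all one-qubit strings have the same variance, as for a single layer of equal-sized blocks, the loss has variance exactly $v(1)/4n$. The factor $1/4n$ in Theorem 1 is therefore optimal.
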